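# Transduction over Data-Dependent Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much confidence a prediction can have when the $l$ training labels are found to fit a class of VC dimension $d$, the class having been built from the unlabeled objects by an arbitrary procedure. We show that incertitude $(d+1)/(l+1)$ is attainable, with no realizability or stability assumption, and that the numerator cannot be reduced. With randomized predictions this holds for all $d$ at once, and also for other measures of complexity, including one that allows training errors. When $l$ test objects are classified together, a transductive predictor makes $O(d+\log(1/\delta))$ errors except with probability $\delta$. In the same setting every inductive predictor can be forced to misclassify a quarter of the test set with probability of order $(d+1)/l$.

## 1 THE QUESTION

Let $z_i=(x_i,y_i)$, with objects $x_i\in\mathbb R^n$ and labels $y_i\in\{-1,1\}$, be independent draws from an unknown continuous distribution. We see $z_1,\dots,z_l$ and $x_{l+1}$, and must give a prediction $\hat y$ for $y_{l+1}$ together with an *incertitude* $\mu\in(0,\infty]$. The incertitude is *valid* if, whatever the distribution,

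$$\mathbf E\,\frac{\mathbf 1\{\hat y\ne y_{l+1}\}}{\mu}\le 1. \tag{1}$$

This is the lottery guarantee of Gammerman, Vovk and Vapnik [5]. The ratio in (1) is their measure of impossibility, now called an e-variable [18].

They complete the data with each possible label, obtaining two *pictures*, and take for $\mu$ the fraction of support vectors in the rejected picture. Their confidence thus depends on the complexity of data believed to be wrong. They warn that this may far exceed the complexity of the real data, and call the effect *distortion*. Our question is: **which measures of the complexity of the training labels can serve as the numerator of a valid incertitude?**

The main case is the following. A *structure* is a sequence

$$H_0\subseteq H_1\subseteq\cdots\subseteq\{-1,1\}^l$$

of possibly empty sets of labelings of the training objects, where $H_d$ has VC dimension at most $d$. It may depend on $x_1,\dots,x_{l+1}$ in any measurable way that ignores the order of the training set, but it may not depend on the labels. The *index* is the least $d$ with $(y_1,\dots,y_l)\in H_d$, or $\infty$ if there is none.

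Separations with decreasing margins give one example. For another, map the training objects into the plane by any heuristic and let $H_3$ consist of the linear separations of their images. The map need not extend to $x_{l+1}$, and it may change completely when one object is replaced.

The closest classical result is the error bound $d/(l+1)$ of Haussler, Littlestone and Warmuth [7]. It needs a single class known to contain the labeling of all $l+1$ objects. Long [9] removed the second requirement, and Mathiasen, Qian and Zhivotovskiy [10] did so with the optimal order of excess error, still for a single class. Bounds for data-dependent classes require smoothness or stability of the dependence, or control of the union of the classes over subsamples [13, 4]. Vapnik's transductive structures [17] must not know which objects form the training set.

**Remark 1** One can pool the $l+1$ classes obtained by treating each object in turn as the test object, allowing that object both labels. The union has VC dimension $O(d+\log l)$, so [7] gives incertitude $O((d+\log l)/l)$. For a fixed class the logarithm disappears. We shall remove the logarithm in general and find the exact numerator. For a test set of size $l$, treated in Section 7, the union can be the whole cube and pooling gives nothing.

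## 2 THE PREDICTOR

Put $m=l+1$ and number the $m$ objects in lexicographic order. The possible pictures are the vertices of the cube $\{-1,1\}^m$. An edge in direction $i$ is a prediction problem: object $i$ is the test object and the other labels are known. Give the edge weight $1/(\kappa+1)$, where $\kappa$ is the index in that problem. We orient the edges so that little weight leaves each vertex, and predict the label at the head of the edge that we actually face.

The index is an instance of a *measure of complexity*, a notion defined in Section 3.

**Theorem 1** *Let $\kappa$ be the index of a structure, or any other measure of complexity.*

*(a) There is a randomized predictor for which the incertitude $(\kappa+1)/(l+1)$ is valid.*

*(b) There is a deterministic predictor such that, for all integers $d\ge0$,*

$$\mathbf P\{\kappa\le d\ \ \&\ \ \hat y\neq y_{l+1}\}\le\frac{d+1}{l+1}. \tag{2}$$

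*If $c\ge1$ is a constant and $\kappa+1\ge c$ always, the incertitude $(1+1/c)(\kappa+1)/(l+1)$ is valid for this predictor.*

For fixed $d$, (2) says that we may report $(d+1)/(l+1)$ when the training labels fit $H_d$, and $\infty$ otherwise. In the planar example, linearly separable training labels thus earn incertitude $4/(l+1)$. The reported value is determined by the observed data, so there is no distortion.

All our upper bounds use only that the examples are exchangeable and the objects almost surely distinct.

## 3 MEASURES OF COMPLEXITY

For a subset $T$ of a cube, let $D(T)$ be the least possible sum of the degrees of $\#T$ polynomials that form a basis of the real functions on $T$. Call $g:\{-1,1\}^l\to[0,\infty]$ *admissible* if

$$\sum_{u\in T}g(u)\ge D(T)\qquad\text{for all }T\subseteq\{-1,1\}^l .$$

An average of admissible functions is admissible, and so is any function dominating an admissible one.

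A *measure of complexity* is a Borel function $\kappa(z_1,\dots,z_l,x_{l+1})$ that is symmetric in $z_1,\dots,z_l$ and, for any fixed objects, is an admissible function of the labels. No relation is required between its values for different objects.

For a set $A$ of coordinates put $\chi_A(u)=\prod_{j\in A}u_j$. Order these sets by size, breaking ties by $\sum_{j\in A}2^j$. Adding the same new coordinate to two sets preserves their order. Call $A$ *standard* for $T$ if, on $T$, the monomial $\chi_A$ is not a linear combination of earlier monomials. Write $\mathrm{St}(T)$ for the family of standard sets.

The standard monomials of degree at most $k$ form a basis of the polynomials of degree at most $k$ restricted to $T$. So no basis has more members of degree at most $k$, and

$$\#\mathrm{St}(T)=\#T,\qquad D(T)=\sum_{A\in \mathrm{St}(T)}\#A .$$

A linear relation on $T$ also holds on its subsets, so $T'\subseteq T$ implies $\mathrm{St}(T')\subseteq \mathrm{St}(T)$.

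**Lemma 1** *If $g$ is admissible, then for every $T$*

$$\sum_{u\in T}\frac1{g(u)+1}\le\sum_{A\in \mathrm{St}(T)}\frac1{\#A+1}.$$

**Proof** List the points of $T$ with finite $g$ as $u_1,\dots,u_r$, so that $g_j=g(u_j)$ is non-decreasing. Let $a_1\le a_2\le\cdots$ be the sizes of the members of $\mathrm{St}(T)$. For $k\le r$, the family $\mathrm{St}(\{u_1,\dots,u_k\})$ consists of $k$ members of $\mathrm{St}(T)$. Hence

$$a_1+\dots+a_k\le D(\{u_1,\dots,u_k\})\le g_1+\dots+g_k .$$

By convexity,

$$\sum_{j=1}^r\left(\frac1{a_j+1}-\frac1{g_j+1}\right)\ge\sum_{j=1}^r\frac{g_j-a_j}{(g_j+1)^2}.$$

The partial sums of $g_j-a_j$ are non-negative and the factors $(g_j+1)^{-2}$ are non-increasing. Summation by parts shows that the right-hand side is non-negative. □

In the next lemma the functions attached to different directions are unrelated. This is what permits arbitrary dependence on the objects.

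**Lemma 2** *For each $i\le m$, let $g_i$ be an admissible function of the coordinates other than $i$. Give the edge $e$ in direction $i$ with remaining coordinates $u$ the weight $w(e)=1/(g_i(u)+1)$. Then every non-empty $S\subseteq\{-1,1\}^m$ satisfies*

$$\sum_{e\subseteq S}w(e)\le\#S-1 .$$

**Proof** Let $T_i$ be the set of those $u$ for which the edge in direction $i$ lies in $S$. We claim that

$$A\in \mathrm{St}(T_i)\ \Longrightarrow\ A\cup\{i\}\in \mathrm{St}(S). \tag{3}$$

Suppose that $\chi_{A\cup\{i\}}=\sum_B c_B\chi_B$ on $S$, where all the sets $B$ precede $A\cup\{i\}$. Subtracting the values at the two ends of each edge in direction $i$ gives

$$\chi_A=\sum_{B\ni i}c_B\,\chi_{B\setminus\{i\}}\quad\text{on }T_i .$$

Each $B\setminus\{i\}$ here precedes $A$, so $A$ is not standard for $T_i$. This proves (3).

A non-empty set $M$ can be written as $A\cup\{i\}$ with $i\notin A$ in exactly $\#M$ ways. Lemma 1 and (3) now give

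$$\sum_{e\subseteq S}w(e)\le\sum_{i=1}^m\ \sum_{A\in \mathrm{St}(T_i)}\frac1{\#A+1}\le\sum_{\emptyset\ne M\in \mathrm{St}(S)}\frac{\#M}{\#M}=\#S-1 .\qquad\square$$

**Remark 2** The link between polynomials and VC dimension is classical; see Smolensky [15] and, for standard monomials, Moran and Rashtchian [11]. Pabbaraju [12] bounds the edge density of a single class by counting basis monomials direction by direction. Lemma 2 uses the same kind of count, but places no condition on $S$ and allows a different complexity on every edge.

## 4 GENERAL CONSTRUCTION

As in [7], a bound on density yields an orientation. The rounding step below is that of Shmoys and Tardos [14].

**Lemma 3** *For the weights of Lemma 2 there are numbers $q(v,e)\ge0$, summing to $1$ over the two ends $v$ of each edge $e$, such that*

$$\sum_{e\ni v}q(v,e)\,w(e)\le1\quad\text{for every vertex }v. \tag{4}$$

*Put $F_v(s)=\sum_{e\ni v,\ w(e)\ge s}q(v,e)$. There is an orientation in which, for all $v$ and $s>0$, at most $\lceil F_v(s)\rceil$ edges of weight at least $s$ have tail $v$.*

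**Proof** By Lemma 2, the weight of any set of edges is at most the number of vertices they touch. By the max-flow min-cut theorem, the weight of each edge can therefore be divided between its ends so that no vertex receives more than $1$. Let $q(v,e)$ be the proportions, taking $1/2$ if $w(e)=0$.

At each vertex $v$, list its edges by non-increasing weight and lay out consecutive intervals of lengths $q(v,e)$ on a copy of $[0,\infty)$. Call the intervals $[j-1,j)$ of this copy the *slots* of $v$. Each edge has total overlap $1$ with slots, and each slot has total overlap at most $1$ with edges. By Hall's theorem, the edges can be matched to distinct slots that they overlap in positive length. Make the owner of the slot the tail of the edge. The edges at $v$ of weight at least $s$ overlap only the first $\lceil F_v(s)\rceil$ slots of $v$. □

**Proof of Theorem 1** That the index is a measure of complexity is checked in Section 5.1. Given the set of objects, the weights of Section 2 satisfy the hypothesis of Lemma 2.

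Choose $q$ of least Euclidean norm, and choose the first suitable orientation in a fixed list. These are semialgebraic, hence Borel, functions of the weights. They depend only on the set of objects.

Condition on the set of $m$ examples, and let $v$ be the true picture. The test object is uniformly distributed among the $m$ objects, so we face a uniformly random edge at $v$.

For (a), reject the end $v'$ of the edge $e$ with probability $q(v',e)$. The conditional expectation in (1) is then the left-hand side of (4).

For (b), reject the tail. By (4), $F_v(1/(d+1))\le d+1$. So at most $d+1$ edges with $\kappa\le d$ have tail $v$, which gives (2). If all weights are at most $1/c$, the total weight of the edges with tail $v$ is at most

$$\int_0^{1/c}\bigl(F_v(s)+1\bigr)\,ds\le1+\frac1c .$$

This gives the last assertion. □

## 5 FOUR IMPLEMENTATIONS

All our examples come from one criterion.

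**Lemma 4** *Suppose the cube is linearly ordered, and each point $u$ has a polynomial $f_u$ that is non-zero at $u$ and zero at all later points. Then $u\mapsto\deg f_u$ is admissible.*

**Proof** For each $T$, the matrix $(f_u(v))_{u,v\in T}$ is triangular with non-zero diagonal. So the $f_u$, $u\in T$, form a basis on $T$. □

### 5.1 THE INDEX

On a class $H$ of VC dimension at most $d$, every function is a polynomial of degree at most $d$ [15]. Indeed, if $\#A>d$, some pattern $a$ on $A$ does not occur in $H$. Then $\prod_{j\in A}(1+a_jv_j)$ vanishes on $H$, which expresses $\chi_A$ through monomials of lower degree.

Order the cube by non-increasing index. If $u$ has finite index $d$, all later points lie in $H_d$. Let $f_u$ be a polynomial of degree at most $d$ that agrees on $H_d$ with the indicator of $u$. For infinite index, use the indicator of $u$ on the whole cube. By Lemma 4 the index is admissible.

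### 5.2 MISTAKES

Consider a learner that sees all the objects and then guesses the training labels one at a time, in an order of its choice. It is told each label after guessing it. Let $M(u)$ be the set of its mistakes on the labeling $u$, and put

$$f_u(v)=\prod_{j\in M(u)}(1+u_jv_j). \tag{5}$$

The runs on two different labelings coincide up to the first label on which they differ, and there exactly one run makes a mistake. Put that labeling first. This is a lexicographic order, and Lemma 4 applies.

Hence the number of mistakes is admissible. By averaging, so is the expected number of mistakes of a randomized learner.

### 5.3 CODE LENGTH

Let $\pi$ be a probability distribution on the cube. Suppose the next label has conditional probabilities $p$ and $1-p$. The numbers $\frac12\log_2\frac1p$ and $\frac12\log_2\frac1{1-p}$ sum to at least $1$, so a learner can randomize to keep its two mistake probabilities below them. By Section 5.2, the function $\frac12\log_2(1/\pi(u))$ is admissible.

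By Kraft's inequality, training labels that take $K$ bits in a prefix code therefore earn incertitude

$$\frac{K/2+1}{l+1}.$$

The code may be designed after seeing the objects. In contrast to the bounds of Blum and Langford [2], it need not describe the test label.

### 5.4 TRAINING ERRORS

We use Theorem 2 of [10], which states the following. Let $d\ge1$, and let $F$ be a non-empty subset of a finite cube with VC dimension at most $d$. Then the cube has an orientation in which a vertex at Hamming distance $\rho$ from $F$ is the tail of at most $\rho+120\sqrt{d\rho}+7202d$ edges.

**Lemma 5** *Let $H\subseteq\{-1,1\}^l$ be non-empty, of VC dimension at most $d$, where $d\ge1$. Let $r(u)$ be the Hamming distance from $u$ to $H$. Then $r+14644\sqrt{dr}+10d$ is admissible.*

**Proof** The labelings within distance $d$ of $H$, or of a projection of $H$, form a class of VC dimension less than $10d$. Indeed, if this class shatters $s\ge d$ coordinates, Sauer's lemma gives $2^s\le(es/d)^{2d}$, which fails for $s\ge10d$.

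For each non-empty set of coordinates, fix an orientation as above for the projection of $H$ on that set.

Now fix an ordering of the coordinates. Let $\rho_t(u)$ be the distance from $u$ to $H$ on the first $t$ coordinates. It starts at $0$ and grows by steps of $0$ or $1$. Let $\tau(u)$ be the first $t$ with $\rho_t(u)=d$, or $l$ if there is none. For $t>\tau(u)$, guess the $t$th label from the preceding ones, using the orientation for the first $t$ coordinates. Let $M(u)$ be the set of mistakes.

Define $f_u$ as the product of two factors. The first is a polynomial of degree at most $10d$ in the first $\tau(u)$ coordinates. On $\{v:\rho_{\tau(u)}(v)\le d\}$ it indicates that $v$ agrees with $u$ in those coordinates; it exists by Section 5.1. The second factor is (5).

Order the labelings by non-decreasing $\tau$, then by their prefixes of length $\tau$, and then as in Section 5.2. Let $v$ come after $u$. Since $\tau(v)\ge\tau(u)$, we have $\rho_{\tau(u)}(v)\le d$. If the prefixes of length $\tau(u)$ differ, the first factor vanishes at $v$. Otherwise $\tau(v)=\tau(u)$ and the second factor vanishes. So $10d+\#M(u)$ is admissible.

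Average over a uniformly random ordering. Given the set of the first $t$ coordinates, the $t$th is uniform in that set. Also, $t>\tau$ implies $\rho_t\ge d$, and hence $d\le\sqrt{d\rho_t}$. The probability of a mistake at step $t$ is therefore at most

$$\frac1t\,\mathbf E\bigl(\rho_t+7322\sqrt{d\rho_t}\bigr)\le\frac rl+7322\sqrt{\frac{dr}{lt}},$$

by $\mathbf E\rho_t\le tr/l$ and Jensen's inequality. Sum over $t$, using $\sum_{t\le l}t^{-1/2}\le2\sqrt l$. □

Thus, if the best member of an arbitrarily constructed class makes $r$ training errors, Theorem 1(a) gives incertitude $\bigl(r+O(\sqrt{dr}+d)\bigr)/(l+1)$. This is the order obtained in [10] for a fixed class, with the same coefficient $1$ on $r$.

## 6 THE NUMERATOR CANNOT BE REDUCED

We need i.i.d. distributions in which groups of objects carry information that their subgroups lack. Additive secret sharing provides them.

Fix $s$ and a large $N$, and let $Y_1,\dots,Y_N$ be independent fair signs. For each $s$-subset $A$ of $\{1,\dots,N\}$, let a random *message* be given, coded in a finite cyclic group and possibly dependent on the signs. Independently for each $A$, split the message into shares $\sigma_{A,t}$, $t\in A$, uniformly subject to their sum being the message.

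Having fixed all this, generate each example as follows. Draw an *identifier* $t$ uniformly from $\{1,\dots,N\}$. The label is $Y_t$. The object is an integer coding $t$ and all the shares $\sigma_{A,t}$, plus a uniform number in $[0,1)$.

This is a random continuous distribution, so a lower bound that holds on average holds for one of its realizations. Any proper subset of a message's shares is uniform and independent of the message. Hence objects with identifiers in a set $B$ reveal the messages of the sets $A\subseteq B$, and given those messages their shares are independent of the signs. For large $N$, the identifiers in a sample are distinct with probability as close to $1$ as we wish.

**Theorem 2** *Let $l>2d$. There is a structure such that every predictor, possibly randomized, satisfies*

$$\mathbf P\{\kappa\le d\ \ \&\ \ \hat y\ne y_{l+1}\}\ge\frac{d+1}{l+1}\left(1-\frac2{l-2d}\right)$$

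*for some continuous i.i.d. distribution. If exchangeable distributions are allowed, the structure can be taken independent of the objects.*

**Proof** We start with the exchangeable case. Let $H_j$ consist of the labelings with at most $j$ minus signs. Let $S\subseteq\{-1,1\}^m$ consist of the vectors with at most $d+1$ minus signs. Label $m$ fixed objects by a uniform $\nu\in S$ and present them in random order.

We have $\kappa\le d$ exactly when both pictures lie in $S$, and they are then equally likely. So the probability in question is the number of edges in $S$ divided by $m\,\#S$. This equals $\mathbf EW/m$, where $W$ is the number of minus signs in $\nu$.

For $1\le j\le d+1$ we have $\binom m{j-1}/\binom mj\le\theta$, where $\theta=(d+1)/(m-d)<1$. Hence

$$\mathbf E(d+1-W)\le\frac{\theta}{1-\theta}=\frac{d+1}{l-2d}.$$

This proves the bound with $1$ in place of $2$.

For the i.i.d. case take $s=m$. Let the message of $A$ be the coordinatewise product of $(Y_t)_{t\in A}$ and an independent uniform $\nu_A\in S$. When the $m$ identifiers are distinct, let $H_j$ consist of the training labelings that differ from the message in at most $j$ places. Otherwise let $H_j$ be empty.

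Given the objects, $\nu_A$ is still uniform on $S$, so the predictor faces the previous problem. Choose $N$ so that the identifiers are distinct with probability at least $1-1/(l-2d)$. □

**Remark 3** Compared with [7], observing the fit instead of assuming it costs one unit of dimension, and arbitrary dependence on the objects costs nothing further. Calafiore [3] finds a similar extra unit for ordered optimization problems, when the number of determining constraints is observed rather than known.

## 7 TRANSDUCTION VERSUS INDUCTION

Now let there be $l$ test objects $x_{l+1},\dots,x_{2l}$. The structure may depend on the training objects and the test objects, ignoring the order within each set. Its index $\kappa$ is defined as before.

A *transductive* predictor sees all the test objects together. A predictor is *inductive* if its prediction for each test object depends only on that object, the training set and its own randomization. For fixed classes in the realizable case, the two kinds have the same minimax order of error [16]. For data-dependent structures they differ.

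**Theorem 3** *Let $L$ be the number of errors on the test set.*

*(a) There is an absolute constant $C$ such that, for every structure and every $\delta\in(0,1/2]$, some randomized transductive predictor satisfies, under all distributions,*

$$\mathbf P\{L>C(\kappa+\ln(1/\delta))\}\le\delta .$$

*(b) For every $0\le d<l$ there is a structure, depending only on the training objects, such that every inductive predictor satisfies*

$$\mathbf P\{\kappa\le d\ \ \&\ \ L\ge l/4\}\ge\frac{d+1}{30(l+1)}$$

*for some continuous i.i.d. distribution.*

**Proof** (a) Condition on the set of $2l$ examples, with labeling $y$. The training set is a uniform $l$-subset $J$. Write $H_d(J)$ for its classes, put $\delta_d=2^{-d-1}\delta$, and define

$$G_d=\bigl\{v\in\{-1,1\}^{2l}:\ \mathbf P_J\{v|_J\in H_d(J)\}\ge\delta_d\bigr\}.$$

This class is determined by the set of objects and does not depend on the actual split.

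Suppose $G_d$ shatters a set $A$ of size $s$. Choose one member of $G_d$ for each of the $2^s$ patterns on $A$. Fix $J$ and put $b=\#(A\cap J)$. By Sauer's lemma, the fraction of the chosen members whose restrictions lie in $H_d(J)$ is at most

$$2^{-b}\sum_{j\le d}\binom bj\le2^{d-b}\sum_j\binom bj2^{-j}=2^d(3/4)^b .$$

Average over $J$. The variable $b$ is hypergeometric, so the expectation of a convex function of it is at most that for a binomial variable with parameters $s$ and $1/2$ ([8], Theorem 4). This gives $\delta_d\le2^d(7/8)^s$. So $G_d$ has VC dimension $O(d+\ln(1/\delta))$.

Hanneke [6] proved that a class of VC dimension at most $s$ has a learner with the following property. From $l$ i.i.d. examples labeled by a member of the class, it attains error $O((s+\ln(1/\eta))/l)$ with probability at least $1-\eta$, for $\eta\le1/2$. The implied constant is absolute.

We can simulate $l$ independent uniform draws from the $2l$ examples using only $J$. When $j$ distinct examples have appeared, repeat a uniformly chosen one of them with probability $j/(2l)$. Otherwise take a uniformly chosen unused member of $J$.

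Our predictor runs the learner for $G_\kappa$, with $\eta=\delta_\kappa$, on this sample. It predicts arbitrarily if $\kappa=\infty$ or the sample is inconsistent with $G_\kappa$.

Fix $d$. If $y\notin G_d$, then $\mathbf P\{\kappa=d\}<\delta_d$. If $y\in G_d$, the learner for $G_d$ misclassifies $O(d+\ln(1/\delta))$ of the $2l$ examples, except with probability $\delta_d$. In both cases the probability that $\kappa=d$ and the bound fails is at most $\delta_d$. These numbers sum to $\delta$.

(b) Use the construction of Section 6 with $s=l-d$. Mark each $s$-set independently with probability

$$p=\frac{1}{5\binom{l+1}{d+1}} .$$

The message of a marked set is its labeling, and that of an unmarked set is a blank.

Suppose the training identifiers are distinct and contain a marked set. Take the lexicographically first such set and, for $j\ge d$, let $H_j$ consist of the $2^d$ training labelings that agree with its message. Then $\kappa=d$. In all other cases let $H_j$ be empty.

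Condition on the $2l$ identifiers being distinct. The probability that the training set contains a marked set is at least

$$1-\exp\left(-p\binom ld\right)=1-\exp\left(-\frac{d+1}{5(l+1)}\right)\ge0.18\,\frac{d+1}{l+1}.$$

Condition on this event as well, and fix a test object. There are $\binom l{d+1}$ sets of size $s$ that consist of its identifier and training identifiers. Their marks are unaffected by the conditioning, so with probability at least $4/5$ none is marked. In that case the test label is a fair sign given everything that the inductive predictor sees.

Hence the conditional mean of $L/l$ is at least $2/5$. Since $L/l\le1$, the conditional probability that $L\ge l/4$ is at least $1/5$. Finally, $0.18/5>1/30$, so a large $N$ gives the result. □

When $d$ is at most a small constant times $l$, part (a) makes the probability in (b) exponentially small in $l$. For inductive predictors the order $(d+1)/l$ is exact. Indeed, applying Theorem 1(b) to each test object separately gives the upper bound $4(d+1)/(l+1)$ by Markov's inequality.

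**Remark 4** Aden-Ali et al. [1] show that certain one-inclusion predictors for a fixed class have tails no better than Markov's inequality allows. In their setting other predictors do better, whereas part (b) applies to every inductive predictor. Its distributions are artificial, and their purpose is to show that inductive bounds logarithmic in $1/\delta$ need some condition on the structure, such as those in [13, 4].

## 8 DISCUSSION

### 8.1 JOINT CONFIDENCE FOR SEVERAL LABELS

Section 8.3 of [5] considers a single incertitude for the joint prediction of $k$ labels. Our argument extends to this case. Let $H$ be a class of training labelings, of VC dimension at most $d<l$, that depends on the training and test objects as in Section 7.

**Theorem 4** *Some deterministic predictor satisfies*

$$\mathbf P\{(y_1,\dots,y_l)\in H\ \ \&\ \ \text{some test label is mispredicted}\}\le1-\binom l{d+1}\Big/\binom{l+k}{d+1}.$$

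**Proof** A prediction problem is now a $k$-dimensional face of $\{-1,1\}^{l+k}$, whose free coordinates form the test set $I$. Call a face *fitting* if its fixed coordinates lie in the corresponding class. Let $\psi$ be the number of $k$-sets that meet a given $(d+1)$-set, so that the claimed bound is $\psi/\binom{l+k}k$.

It suffices to make each fitting face reject all but one of its vertices, with no vertex rejected more than $\psi$ times. By the integral max-flow min-cut theorem, this is possible if every set $S$ of vertices satisfies

$$\sum_{F\text{ fitting}}\max\{\#(F\cap S)-1,\,0\}\le\psi\,\#S. \tag{6}$$

Let $V_I$ be the space of functions on $S$ that vanish outside the fitting faces with test set $I$ and sum to zero on each such face. The left-hand side of (6) is $\sum_I\dim V_I$.

To a non-zero $h\in V_I$ assign the first set $A$ with $\sum_{v\in S}h(v)\chi_A(v)\ne0$. This set is standard for $S$, and by Gaussian elimination $\dim V_I$ different sets occur. Each of them meets $I$, since otherwise $\chi_A$ is constant on the faces. Each has $\#(A\setminus I)\le d$, since otherwise Section 5.1 lowers the degree of $\chi_A$ on the support of $h$.

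For a given $A$, fix a $(d+1)$-set that contains $A$ or is contained in it. The two conditions force $I$ to meet this set. So each of the $\#S$ standard sets occurs for at most $\psi$ sets $I$, which proves (6). □

### 8.2 LIMITATIONS

Our confidence attaches to the prediction made by the orientation, which need not agree with that of a support vector machine. The construction takes exponential time in general. For a single class of dimension $d$, at most $(l+1)\sum_{j\le d}\binom lj$ edges have non-zero weight, so for fixed $d$ it is polynomial once the classes are listed.

We have not determined whether randomization is necessary in Theorem 1(a). Section 5.4 treats one class at a time, and we have not shown that its bound can be minimized over a whole structure while keeping the coefficient $1$ on the training errors.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. In *Proceedings of COLT*, 2023.

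[2] A. Blum and J. Langford. PAC-MDL bounds. In *Proceedings of COLT*, 2003.

[3] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[4] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. arXiv:1904.04755, 2019.

[5] A. Gammerman, V. Vovk, and V. Vapnik. Learning by transduction. In *Proceedings of UAI*, 1998. arXiv:1301.7375.

[6] S. Hanneke. The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.* 17(38):1–15, 2016.

[7] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.* 115:248–292, 1994.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[9] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning* 37:337–354, 1999.

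[10] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[11] S. Moran and C. Rashtchian. Shattered sets and the Hilbert function. In *Proceedings of MFCS*, 2016.

[12] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[13] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory* 44:1926–1940, 1998.

[14] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62:461–474, 1993.

[15] R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6:299–300, 1997.

[16] I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

[17] V. N. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

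[18] V. Vovk. Conformal e-prediction. arXiv:2001.05989, 2020.
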